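\documentclass[final,onefignum,onetabnum]{siamart220329}
\usepackage{amsfonts,amssymb,amsmath,algorithmic}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spans}{span}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newsiamremark{remark}{Remark}
\allowdisplaybreaks[4]
\headers{MATRIX-FREE NULL SPACE BASES}{}

\title{A tradeoff between storage and work for matrix-free null space bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LSQR projects a vector onto the null space of a large matrix with only a few
work vectors, but a basis for that space can be far larger than the matrix.
This paper asks how much of the basis has to be stored. Let
$A\in\RR^{M\times N}$, $M\geq N$, have nullity $n\leq N/2$ and nonzero
singular values in $[1/\kappa,1]$. Suppose that $S\leq n^2$ bits are kept after
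arbitrary preprocessing, and that an orthonormal null space basis and its
transpose are then applied, to a sufficiently small inverse polynomial error,
using $q$ products with $A$ or $A^T$. We prove that
$(q+1)\sqrt S\geq c\min\{n\kappa,N\}$ in the worst case, for every adaptive
randomized method. We also give an LSQR-based algorithm that attains
$q\sqrt S\approx n\kappa$ up to logarithmic factors, in exact arithmetic. The
tradeoff is thus determined up to such factors when $n\kappa\leq N$. In that
range, allowing the basis to have condition number $\chi\leq n/\sqrt S$ saves a
factor $\chi$ and, up to logarithms, no more. The lower bound turns any implicit
basis into a certificate of the nullity and shows that such certificates cannot
be both short and cheap to check.
\end{abstract}

\begin{keywords}
null space, nullity, implicit basis, LSQR algorithm, matrix-vector complexity,
lower bound
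\end{keywords}

\begin{MSCcodes}
65F10, 65F25, 65Y20, 68Q17
\end{MSCcodes}

\section{Introduction}\label{sec:1}
A basis $X\in\RR^{N\times n}$ for the null space $\NN(A)$ of
$A\in\RR^{M\times N}$ provides coordinates on the solution set of a linear
system. Many applications need only products with $X$ and $X^T$. The null space
method for constrained optimization and saddle point problems is the standard
example \cite{benzi}.

For sparse $A$, Coleman and Pothen \cite{coleman} and Gilbert and Heath
\cite{gilbert} construct sparse bases, and Foster and Davis \cite{foster}
represent an orthonormal basis through sparse QR factors. These methods depend
on limited fill-in. For general $A$, Kressner and Shao \cite{kressner} develop a
randomized small-block Lanczos method. Huang \cite{huang} removes the need to
keep Lanczos vectors. Her LSQRNV algorithm uses LSQR \cite{paige} to project a
vector onto $\NN(A)$, and her LSQRNS algorithm builds an orthonormal basis from
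such projections by deflation. The basis itself then dominates the storage. For
the test matrix ``Franz11'' in \cite{huang}, it has more than $800$ times as
many entries as $A$ has nonzeros.

Part of this storage is easy to avoid. Let $P$ be the orthogonal projector onto
$\NN(A)$ and let $K\in\RR^{N\times n}$ be a fast random transform. If $PK=XR$ is
a QR factorization with $R$ nonsingular, then $X=PKR^{-1}$ can be applied with
one LSQR solve from the $\OO(n^2)$ entries of $R$. Such Q-less representations
are studied by Balabanov et al.\ \cite{randrand,qless}. For large nullity,
however, $n^2$ is comparable to $Nn$. Since $P$ needs no stored data at all, one
may hope for an orthonormal basis that needs $\OO(N)$ stored numbers and a few
LSQR solves per product.

In this paper, we show that no matrix-free method achieves this in general, and
we find what can be achieved. Let $\kappa$ bound the ratio of the extreme
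nonzero singular values of $A$. Consider a basis of condition number at most
$\chi$ that is applied, to inverse polynomial accuracy, from $S$ stored bits and
$q$ products with $A$ or $A^T$. For $M\geq N$, $n\leq\min\{N/2,N/\kappa\}$ and
$\chi\sqrt S\leq n$, the optimal worst-case relation is
\begin{equation}\label{law}
 q\,\chi\,\sqrt S\;\approx\;n\kappa,
\end{equation}
up to logarithmic factors. For orthonormal bases this has three consequences in
the stated range, each up to logarithms. With no stored data, a product with a
basis is $n$ times as expensive as a projection. With $\OO(N)$ stored numbers
and $n\geq\sqrt N$, it costs $n/\sqrt N$ projections. To reach the cost of one
projection, one must store as much as the Q-less representation does.

Lower bounds for adaptive matrix-vector algorithms are known for eigenspaces and
low-rank approximation \cite{simchowitz,zhang}, rank testing \cite{sun},
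sampling \cite{chewi} and linear systems \cite{braverman,derezinski}. In those
results the algorithm starts with no information about the particular matrix.
Here it starts with $S$ arbitrary bits computed from $A$. This is the model of
systematic data structures \cite{gal}, in which tight bounds are known for
Boolean matrix-vector multiplication with access to single entries
\cite{chakraborty}. To our knowledge, no such tradeoff has been published for
null space bases.

Our lower bound starts from the observation that a basis \emph{certifies} the
nullity. We give a Gaussian test that makes three calls to an alleged basis. A
true basis passes it. If the nullity is too small by $k$, then any procedures,
even nonlinear ones, pass with probability $e^{-\Omega(k)}$. A total of $\OO(k)$
repetitions therefore outweighs $k^2$ stored bits. On the other hand, we exhibit
matrices for which a small multiple of $\min\{n\kappa,N\}$ products cannot
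separate the two nullities this reliably. For the upper bound, we append to a
fast random transform a dense correction with about $k^2$ entries, chosen so
that $PK$ has condition number about $n/k$. Fast random matrices with Gaussian-like
conditioning are constructed by Chenakkod et al.\ for fixed aspect ratios
\cite{chenakkod1} and for square perturbations \cite{chenakkod2}. We need the
intermediate range and give a direct proof.

Section~\ref{sec:2} defines the model and states the results.
Section~\ref{sec:3} presents and analyzes the algorithm. Section~\ref{sec:4}
proves the lower bound, and section~\ref{sec:5} lists what remains open.

\section{Implicit bases and main results}\label{sec:2}
Throughout, $\|\cdot\|$ is the spectral norm and $Y^\dagger$ is the
pseudoinverse of $Y$. The letters $c$ and $C$ denote positive absolute constants
that may change between occurrences. Fix $M$, $N$, $n\geq1$ and $\kappa\geq1$.
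Let $\mathcal A$ be the set of matrices in $\RR^{M\times N}$ that have nullity
$n$ and all nonzero singular values in $[1/\kappa,1]$.

\begin{definition}\label{def}
An \emph{$(S,q,\chi,\varepsilon)$-scheme} for $\mathcal A$ consists of a random
seed independent of $A$, an encoder, and two procedures $f$ and $g$. The encoder
maps $A$ and the seed to a string of $S$ bits. Each procedure receives the
string, the seed and an input vector. It makes at most $q$ adaptively chosen
products with $A$ or $A^T$ and returns a vector.

For every $A\in\mathcal A$, with probability at least $1/2$ over the seed, there
must exist $X\in\RR^{N\times n}$ with range $\NN(A)$ and singular values in
$[1/\chi,1]$ such that
\begin{equation}\label{accuracy}
 \|f(u)-Xu\|\leq\varepsilon\|u\|,\qquad
 \|g(y)-X^Ty\|\leq\varepsilon\|y\|
\end{equation}
for all $u\in\RR^n$ and $y\in\RR^N$.
\end{definition}

The encoder and the procedures are arbitrary measurable maps. Their running time
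and workspace are unrestricted, products are exact, and the seed is not counted
in $S$. The scheme may choose any basis it likes. The case $\chi=1$ is that of
orthonormal bases.

\begin{theorem}\label{thm:lower}
There is $c>0$ with the following property. Let $M\geq N$, $n\leq N/2$ and
$1\leq S\leq n^2$. Every $(S,q,1,\varepsilon)$-scheme for $\mathcal A$ with
$\varepsilon\leq cN^{-2}$ satisfies
\begin{equation}\label{lower1}
 q+1\geq\frac{c\min\{n\kappa,N\}}{\sqrt S}.
\end{equation}
Every $(S,q,\chi,\varepsilon)$-scheme with $1\leq\chi\leq n$ and
$\varepsilon\leq c(\chi N)^{-4}$ satisfies
\begin{equation}\label{lower2}
 q+1\geq\frac{c\min\{n\kappa,N\}}{\chi\sqrt S\,\log N}.
\end{equation}
For $M=N$, both bounds hold even for schemes that handle only symmetric
matrices.
\end{theorem}

In the next theorem, $\tO$ hides a fixed power of $\log(N/(\varepsilon\eta))$,
and operations are counted in exact arithmetic.

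\begin{theorem}\label{thm:upper}
Let $1\leq k\leq n$, $1\leq\chi\leq n$ and $0<\varepsilon,\eta\leq1/2$. There is
an $(S,q,\chi,\varepsilon)$-scheme for $\mathcal A$ that fails with probability
at most $\eta$ and has
\begin{equation}\label{upper}
 S=\tO(k^2),\qquad q=\tO\Big(\kappa\Big(1+\frac{n}{k\chi}\Big)\Big).
\end{equation}
Its seed consists of $\tO(N)$ random signs. Besides the products, each call of
$f$ or $g$ takes $\tO(q(M+N)+nk)$ operations. The encoder uses $\tO(n\kappa)$
products and $\tO(n\kappa(M+N)+k^3)$ further operations. All three need a
workspace of $\tO(M+N+k^2)$ numbers.
\end{theorem}

For $n\kappa\leq N$ and $k\chi\leq n$, the two theorems give \eqref{law}.

\section{The implicit LSQRNS algorithm}\label{sec:3}
We access $A$ only through LSQRNV. For $A\in\mathcal A$, the $i$th LSQR residual
for $\min_z\|y-A^Tz\|$ is $x_i=\psi_i(A^TA)y$, where $\psi_i$ minimizes
$\|x_i\|$ among polynomials of degree at most $i$ with $\psi_i(0)=1$. Since
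$Px_i=Py$, the Chebyshev bound gives
\begin{equation}\label{lsqr}
 \|x_i-Py\|\leq2\Big(\frac{\kappa-1}{\kappa+1}\Big)^i\|y\|;
\end{equation}
cf.\ \cite[section~3]{huang}. With sufficiently large absolute constants $C_0$
and $C_1$, put
\begin{equation}\label{par}
 L=C_0\log\frac{N}{\varepsilon\eta},\quad
 \delta=\frac1{10L},\quad
 \Lambda=\frac{C_1L^4}{\delta},\quad
 \beta=\frac\delta\Lambda,\quad
 J_*=\frac{2L}\beta .
\end{equation}

\subsection{Random blocks}
Let $N'$ be the least power of two with $N'\geq N$, and let $H$ be the
orthogonal Walsh--Hadamard matrix of order $N'$. For a power of two $b\leq N'$,
a \emph{random block of width $b$} is
\[
 \Omega=\sqrt b\,[\,I_N\ \ 0\,]\,D_1HD_2\,(I_b\otimes\mathbf 1_{N'/b})
 \in\RR^{N\times b}.
\]
Here $D_1$ and $D_2$ are diagonal with independent uniform signs, and
$\mathbf 1_{N'/b}$ is a vector of ones. Products with $\Omega$ and $\Omega^T$
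take $\OO(N\log 2N)$ operations, and $\|\Omega\|^2\leq N'$. The use of $D_1H$
follows Ailon and Chazelle \cite{ailon}.

We need three standard inequalities. Let $\zeta$ be a vector of independent
uniform signs. The Hanson--Wright inequality \cite{rudelson} states that, for a
fixed matrix $F$,
\begin{equation}\label{HW}
 \big|\|F\zeta\|^2-\|F\|_F^2\big|\leq C\big(\sqrt L\,\|F\|\|F\|_F+L\|F\|^2\big)
\end{equation}
except with probability $2e^{-L}$. In that event,
$\|F\zeta\|^2\leq CL\,\EE\|F\zeta\|^2$. For fixed $d_1\times d_2$ matrices
$F_i$,
\begin{equation}\label{series}
 \Big\|\sum_i\zeta_iF_i\Big\|^2\leq
 2L\max\Big\{\Big\|\sum_iF_iF_i^T\Big\|,\Big\|\sum_iF_i^TF_i\Big\|\Big\}
\end{equation}
except with probability $(d_1+d_2)e^{-L}$ \cite{tropp}. Finally, let $Z_i$ be
independent centered symmetric matrices of order $d_1$ with $\|Z_i\|\leq R$ and
$\|\sum_i\EE Z_i^2\|\leq v$. The matrix Bernstein inequality \cite{tropp} gives
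$\|\sum_iZ_i\|\leq C(\sqrt{Lv}+LR)$ except with probability $2d_1e^{-L}$.

\begin{lemma}\label{lem:block}
Let $F$ be a fixed matrix with $N$ columns and $\Omega$ a random block of width
$b\geq L$. Except with probability $CN^2e^{-L}$,
\begin{align}
 \big\|\Omega^TF^TF\Omega-\|F\|_F^2I\big\|
 &\leq\delta\|F\|_F^2+\Lambda b\|F\|^2,\label{blockA}\\
 \big\|F\Omega\Omega^TF^T-bFF^T\big\|
 &\leq\delta b\|F\|^2+\Lambda\|F\|_F^2.\label{blockB}
\end{align}
For a block of width $b=N'$, \eqref{blockB} always holds.
\end{lemma}

\begin{proof}
The last claim follows from $\Omega\Omega^T=N'I$. For the others we may assume
that $F$ has at most $N$ rows. Put $a=\|F\|_F$, $h=\sqrt b\,\|F\|$ and
$z_i=[F\ 0]D_1He_i$. Each $\sqrt{N'}D_1He_i$ is a vector of independent signs.
By \eqref{HW} and $b\geq L$, we may therefore fix $D_1$ such that
\begin{equation}\label{flat}
 \big|N'\|z_i\|^2-a^2\big|\leq Ch(a+h),\qquad N'\|z_i\|^2\leq CLa^2
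 \qquad\mbox{for all }i.
\end{equation}
The columns of $V=F\Omega$ are $v_l=\sqrt b\sum_{i\in I_l}\zeta_iz_i$, where
$\zeta$ is the diagonal of $D_2$ and the sets $I_1,\dots,I_b$ are disjoint and
of size $N'/b$. They are independent, and their covariances $\Sigma_l$ satisfy
$\sum_l\Sigma_l=bFF^T\preceq h^2I$. The trace of $\Sigma_l$ is the average of
$N'\|z_i\|^2$ over $I_l$, so it also obeys \eqref{flat}. By \eqref{HW}, except
with probability $2e^{-L}$ for each $l$,
\begin{equation}\label{diag}
 \big|\|v_l\|^2-a^2\big|\leq CLh(a+h),\qquad\|v_l\|^2\leq R:=CL^2a^2 .
\end{equation}

To prove \eqref{blockB}, replace $v_l$ by zero when $\|v_l\|^2>R$. Since
$\|v_l\|^2\leq N'a^2$ always, this changes $\EE VV^T$ by at most
$2bN'a^2e^{-L}\leq a^2$. It leaves $V$ unchanged when \eqref{diag} holds. The
Bernstein inequality with $v=Rh^2$ now yields
\begin{equation}\label{rawB}
 \|VV^T-bFF^T\|\leq C(L^{3/2}ah+L^3a^2).
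\end{equation}

To prove \eqref{blockA}, first note that \eqref{series} gives
$\|V\|^2\leq CL(a+h)^2$. Let $V_1$ and $V_2$ consist of two disjoint sets of
columns of $V$. Conditioning on $V_1$ and applying \eqref{series} to the signs
in $V_2$, we obtain
\[
 \|V_1^TV_2\|^2\leq
 2L\max\Big\{h^2\|V_1\|^2,\ \max_l\|\Sigma_l^{1/2}V_1\|_F^2\Big\},
\]
where $l$ runs over the columns of $V_2$. The matrix $\Sigma_l^{1/2}V_1$ is
linear in $\zeta$, and $\EE\|\Sigma_l^{1/2}V_1\|_F^2\leq h^2\tr\Sigma_l$. Thus
\eqref{HW} bounds its squared Frobenius norm by $CLh^2(a+h)^2$, and
$\|V_1^TV_2\|\leq CLh(a+h)$.

Bisect the columns of $V$ recursively. The off-diagonal part of $V^TV$ becomes a
sum of $\log_2b\leq L$ block diagonal matrices, whose diagonal blocks have the
form
$\left[\begin{smallmatrix}0&V_1^TV_2\\V_2^TV_1&0\end{smallmatrix}\right]$.
Together with \eqref{diag}, this gives
\begin{equation}\label{rawA}
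 \|V^TV-a^2I\|\leq CL^2h(a+h).
\end{equation}
Only $b-1$ pairs $(V_1,V_2)$ occur, so the failure probabilities sum to at most
$CN^2e^{-L}$. Applying Young's inequality to the terms containing $ah$ in
\eqref{rawB} and \eqref{rawA} completes the proof.
\end{proof}

\subsection{The algorithm}
Algorithm~\ref{alg} fills all but about $k$ dimensions of $\NN(A)$ with random
blocks of decreasing width. The widths do not depend on $A$, so these blocks
belong to the seed. Only the matrix $W$ in step~\ref{stepW} depends on $A$. The
matrices $Y_j$, $P_j$, $K$, $Y$ and $X$ are never formed.

\begin{algorithm}[htbp]
\caption{Implicit LSQRNS}\label{alg}
\begin{algorithmic}[1]
\STATE{Set $j=0$, $n_0=n$ and $k_*=\max\{k,2\beta^{-2}\}$.}
\WHILE{$n_j>k_*$}
\STATE{Draw a random block $\Omega_j$ whose width $b_j$ is the power of two in
$(\beta n_j/2,\beta n_j]$. Set $n_{j+1}=n_j-b_j$ and increase $j$ by one.}
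\ENDWHILE
\STATE{Set $J=j$. For $0\leq j\leq J$, write
$Y_j=P[\Omega_0,\dots,\Omega_{j-1}]$ and $P_j=P-Y_jY_j^\dagger$.}
\STATE{Draw a random block $\Omega$ of width $r$, the least power of two that is
at least $\min\{N',4\Lambda n_J\}$.}
\STATE{\label{stepW}Store $W\in\RR^{r\times n_J}$ such that
$\|W-W_0\|\leq1/10$ for some orthonormal basis $W_0$ of the range of
$B=\Omega^TP_J\Omega$.}
\STATE{With $K=[\Omega_0,\dots,\Omega_{J-1},\Omega W]$, $Y=PK$ and $\alpha_1$
from \eqref{alphas}, the basis is
$X=Y\big(Y^TY+(\chi^2-1)\alpha_1I\big)^{-1/2}$.}
\end{algorithmic}
\end{algorithm}

Put $\rho_j=b_j/n_j$. Since $n_{j+1}=(1-\rho_j)n_j$ and
$\beta/2<\rho_j\leq\beta$, we have
\begin{equation}\label{schedule}
 \sum_{j<J}\rho_j\leq\log n\leq L,\qquad J\leq J_*,\qquad
 k/2\leq n_J\leq k_* .
\end{equation}
Moreover, $\Lambda/\delta\leq b_j\leq\delta n_j/\Lambda$ and
$n_J\leq r\leq8\Lambda n_J$. Define
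\begin{equation}\label{alphas}
 \alpha_1=\frac{n_J^2}{70\Lambda J_*n},\qquad\alpha_2=14J_*n .
\end{equation}
Then $\sqrt{\alpha_2/\alpha_1}=\tO(n/n_J)=\tO(n/k)$.

\subsection{Conditioning of the basis}

\begin{theorem}\label{thm:cond}
Let $P$ be any orthogonal projector of rank $n$. With probability at least
$1-\eta$, the following hold. The matrix $B$ has rank $n_J$, and its nonzero
eigenvalues lie in $[r/2,3r/2]$. For every $W$ allowed in step~\ref{stepW}, the
eigenvalues of $Y^TY$, and hence those of $Y_J^TY_J$, lie in
$[\alpha_1,\alpha_2]$.
\end{theorem}

\begin{proof}
Suppose that $Y_j$ has full column rank, so that $P_j$ is an orthogonal
projector of rank $n_j$. If $V$ has $b$ columns and $\Gamma=V^TP_jV$ is
nonsingular, then
\[
 [Y_j,\ PV]^\dagger=\begin{bmatrix}Y_j^\dagger\\0\end{bmatrix}
 +\begin{bmatrix}-Y_j^\dagger V\\I\end{bmatrix}\Gamma^{-1}V^TP_j .
\]
Indeed, the right-hand side is a left inverse whose rows lie in the range of
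$[Y_j,PV]$. Its two terms have orthogonal row spaces, whence
\begin{align}
 \|[Y_j,PV]^\dagger\|^2&\leq\|Y_j^\dagger\|^2
 +\big(1+\|Y_j^\dagger V\|^2\big)\|\Gamma^{-1}\|,\label{app2}\\
 \|[Y_j,PV]^\dagger\|_F^2&\leq\|Y_j^\dagger\|_F^2
 +\big(b+\|Y_j^\dagger V\|_F^2\big)\|\Gamma^{-1}\|.\label{appF}
\end{align}

Conditionally on the earlier blocks, apply Lemma~\ref{lem:block} to $\Omega_j$
with $F$ equal to $P$, $P_j$, $Y_j^\dagger$ and each row of $Y_j^\dagger$. Apply
\eqref{blockB} to $\Omega$ with $F$ equal to $P$, $P_J$ and $Y_J^\dagger$. The
total failure probability is at most $CJ_*N^3e^{-L}\leq\eta$. Assume that no
failure occurs. Then \eqref{blockA} and $\Lambda b_j\leq\delta n_j$ give
\[
 \Omega_j^TP_j\Omega_j\succeq(1-2\delta)n_jI,\qquad\|P\Omega_j\|^2\leq2n .
\]
In particular, every $Y_j$ has full column rank, by induction. Write
$\varphi_j=1+\|Y_j^\dagger\|_F^2$ and $\gamma_j=\|Y_j^\dagger\|^2$, so that
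$\varphi_0=1$ and $\gamma_0=0$. By \eqref{blockB} and $\Lambda\leq\delta b_j$,
\[
 \|Y_j^\dagger\Omega_j\|_F^2\leq(1+2\delta)b_j(\varphi_j-1),\qquad
 \|Y_j^\dagger\Omega_j\|^2\leq(1+\delta)b_j\gamma_j+\Lambda(\varphi_j-1).
\]
Inserting these bounds into \eqref{app2} and \eqref{appF}, we find
\[
 \varphi_{j+1}\leq\big(1+(1+5\delta)\rho_j\big)\varphi_j,\qquad
 \gamma_{j+1}\leq\big(1+(1+5\delta)\rho_j\big)\gamma_j
 +\frac{2\Lambda\varphi_j}{n_j}.
\]
The growth factor is almost canceled by the decrease of $n_j$. Precisely,
$(1+(1+5\delta)\rho_j)\,n_{j+1}\leq e^{5\delta\rho_j}n_j$, and
$\prod_je^{5\delta\rho_j}\leq2$ by \eqref{schedule}. Therefore
\[
 \varphi_jn_j\leq2n,\qquad
 \gamma_Jn_J\leq4\Lambda\sum_{j<J}\varphi_j\leq\frac{8\Lambda J_*n}{n_J}.
\]

For the last block, $\|P_J\Omega\Omega^TP_J-rP_J\|\leq r/2$. This follows from
\eqref{blockB} if $r\geq4\Lambda n_J$, and the left-hand side is zero if $r=N'$.
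The assertion on $B$ follows. The smallest singular value of $P_J\Omega W$ is
then at least $\sqrt{r/2}-\sqrt{3r/2}/10\geq\sqrt r/2$. Using \eqref{app2} with
$V=\Omega W$, together with $\|W\|\leq1.1$ and \eqref{blockB}, we obtain
\[
 \|Y^\dagger\|^2\leq\gamma_J+\frac4r
 \Big(1+1.21\big(1.1\,r\gamma_J+\Lambda(\varphi_J-1)\big)\Big)
 \leq7\gamma_J+\frac{5\Lambda\varphi_J}{n_J}\leq\frac1{\alpha_1}.
\]
Finally, $\|Y\|^2\leq2Jn+1.21(1.1\,r+\Lambda n)\leq\alpha_2$, because
$r\leq8\Lambda n$ and $\Lambda\leq J_*$.
\end{proof}

\subsection{Cost of the algorithm}
LSQRNV returns an approximation to $Py$ that is not linear in $y$. The next
lemma allows for this. It is also used in section~\ref{sec:4}.

\begin{lemma}\label{lem:cheb}
Let $\Gamma$ be symmetric with eigenvalues in $[a,b]$, $a>0$. Suppose that a
procedure returns $\Gamma v$ with error at most $\xi b\|v\|$ for every $v$. For
$0<\theta\leq1/2$ there is $p=\OO(\sqrt{b/a}\,\log(b/(a\theta)))$ with the
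following property. If $8p^2\xi\leq1$, then $p$ calls in a three-term recurrence
produce $\Gamma^{-1/2}v$ with error at most $a^{-1/2}(\theta+32p^3\xi)\|v\|$.
\end{lemma}

\begin{proof}
The function $x^{-1/2}$ is analytic and bounded by $\sqrt{2/a}$ inside the
ellipse through $a/2$ with foci $a$ and $2b$. The parameter of this Bernstein
ellipse is at least $1+c\sqrt{a/b}$. By \cite[Theorem~8.2]{trefethen}, a
Chebyshev interpolant of the stated degree $p$ has error at most
$a^{-1/2}\theta$ on $[a,2b]$. Its Chebyshev coefficients are at most $4a^{-1/2}$
in modulus.

Put $\widehat\Gamma=((2b+a)I-2\Gamma)/(2b-a)$ and compute
$v_i\approx T_i(\widehat\Gamma)v$ by the Chebyshev recurrence. As long as
$\|v_i\|\leq2\|v\|$, each step commits an error of at most $8\xi\|v\|$. An error
in step $l$ reaches step $i$ multiplied by the second-kind Chebyshev polynomial
$U_{i-l}(\widehat\Gamma)$, whose norm is at most $i-l+1$. By induction,
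$\|v_i-T_i(\widehat\Gamma)v\|\leq8i^2\xi\|v\|\leq\|v\|$ for $i\leq p$. Summing
over $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume the event in Theorem~\ref{thm:cond}, and put $\mu=(\chi^2-1)\alpha_1$.
The matrix $X$ has range $\NN(A)$. Its squared singular values have the form
$s/(s+\mu)$ with $s\geq\alpha_1$, so they lie in $[\chi^{-2},1]$.

The eigenvalues of $Y^TY+\mu I=K^TPK+\mu I$ lie in
$[\chi^2\alpha_1,\alpha_2+\mu]$. The ratio of these endpoints is at most
$1+\alpha_2/(\chi^2\alpha_1)$. Lemma~\ref{lem:cheb} therefore applies $X$ or
$X^T$ with $\tO(1+n/(k\chi))$ products with each of $K$, $K^T$ and $P$. The
numbers $\|K\|$, $\alpha_2$, $1/\alpha_1$, $\chi$ and $1/\varepsilon$ are all
$e^{\OO(L)}$. It thus suffices to take $\theta=e^{-CL}$ and to apply $P$ with
relative error $e^{-CL}$. By \eqref{lsqr}, this takes $\OO(\kappa L)$ LSQR
steps. A product with $K$ or $K^T$ takes $\tO(N+k^2)$ operations, and the
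Chebyshev coefficients come from a fast cosine transform of length $\tO(n)$.
This proves the claims on $f$ and $g$.

The encoder computes the $r$ columns of $B$ one at a time from
$P_J=P-Y_J(Y_J^TY_J)^{-1}Y_J^T$, using Lemma~\ref{lem:cheb} twice for the
inverse. This takes $r\cdot\tO(n/n_J)=\tO(n)$ LSQR solves and gives a symmetric
matrix within $r/100$ of $B$. The nonzero eigenvalues of $B$ are at least $r/2$.
By the $\sin\Theta$ theorem, the $n_J$ leading eigenvectors of the computed
matrix are within $1/25$ of an orthonormal basis for the range of $B$.
Computing them and rounding their entries to $\OO(L)$ bits gives $W$ in
$\tO(r^3)$ operations. Since $r=\tO(k)$, we have $S=\tO(k^2)$.
\end{proof}

\begin{remark}
The nullity need not be known in advance. Since $n=\tr P$, inequality \eqref{HW}
shows that the average of $\|P\zeta\|^2$ over $CL$ sign vectors estimates $n$
within a factor of two with high probability. A further $\OO(nL)$ vectors give
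an error below $1/2$. This fits within the cost of the encoder.
\end{remark}

\begin{remark}
For $\chi=1$ one can instead use the orthonormal basis
$[Y_J(Y_J^TY_J)^{-1/2},\ P_J\Omega W']$, where $W'=W_0(W_0^TBW_0)^{-1/2}$ is
stored to $\OO(L)$ bits per entry. The dense factor is then used once per call,
so the term $nk$ in Theorem~\ref{thm:upper} becomes $k^2$. Suppose that
$\kappa=\tO(1)$ and that $A$ has $\tO(N)$ rows and nonzeros. The choice
$k=\min\{n,N^{2/3}\}$ then gives an orthonormal null space basis that is stored
and applied at cost $\tO(N^{4/3})$, whatever the nullity.
\end{remark}

\section{The lower bound}\label{sec:4}
We convert a scheme into an algorithm that guesses the stored string and then
tests whether the nullity is at least $n$. Repeating a test until a guessed
witness can be afforded is a known device for Merlin--Arthur protocols; see
Klauck \cite{klauck}. A test with constant error would need about $S$
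repetitions and would give only a lower bound on $qS$. To reach $q\sqrt S$, we
need a test whose error is exponentially small in the number of missing
dimensions. The test must also work for arbitrary maps $f$ and $g$, since a
scheme promises nothing when the matrix or the string is wrong.

\subsection{A test for the nullity}
Let $f:\RR^n\to\RR^N$ and $g:\RR^N\to\RR^n$ be measurable, and let $\lambda>0$.
Draw independent standard Gaussian vectors $u\in\RR^n$ and $w\in\RR^N$, and
compute
\[
 x=f(u),\qquad y=x+w,\qquad z=g(y),\qquad x'=f(z).
\]
The test statistic is
\begin{equation}\label{stat}
\begin{aligned}
 \Delta={}&\Big(y^Tx-\tfrac12\|x\|^2\Big)-\Big(z^Tu-\tfrac12\|u\|^2\Big)\\
 &+\tfrac14\Big(\|z\|^2-2y^Tx'+\|x'\|^2+\lambda\|Ax'\|^2\Big).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:test}
For every $A\in\RR^{M\times N}$ and all measurable $f$ and $g$,
\begin{equation}\label{sound}
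 \EE\,e^{-\Delta}\leq2^{-(n-\tr R)/2},\qquad R=(I+\lambda A^TA)^{-1}.
\end{equation}
If $\|A\|\leq1$ and \eqref{accuracy} holds with $\varepsilon\leq1$, $X^TX=I_n$
and $AX=0$, then
\begin{equation}\label{complete}
 \EE|\Delta|\leq CN(\varepsilon+\lambda\varepsilon^2).
\end{equation}
\end{lemma}

\begin{proof}
Given $u$, the density of $y$ with respect to the standard Gaussian measure is
$\exp(y^Tx-\|x\|^2/2)$. This cancels the first bracket of \eqref{stat} in
$e^{-\Delta}$. Hence
\[
 \EE\,e^{-\Delta}=\EE_y\EE_u\exp\Big(z^Tu-\tfrac12\|u\|^2-\tfrac14\|z\|^2
 +\tfrac14\big(2y^Tx'-x'^TR^{-1}x'\big)\Big),
\]
where $y$ and $u$ are now independent standard Gaussian vectors. The vectors $z$
and $x'$ depend only on $y$, and
\[
 \EE_u\exp\big(z^Tu-\tfrac12\|u\|^2\big)=2^{-n/2}e^{\|z\|^2/4},\qquad
 2y^Tx'-x'^TR^{-1}x'\leq y^TRy .
\]
It follows that
\[
 \EE\,e^{-\Delta}\leq2^{-n/2}\,\EE_ye^{y^TRy/4}
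 =2^{-n/2}\det(I-R/2)^{-1/2}.
\]
By convexity, $-\log(1-s/2)\leq s\log2$ on $[0,1]$. Applying this to the
eigenvalues of $R$ proves \eqref{sound}.

For \eqref{complete}, write $x=Xu+e_1$, $z=X^Ty+e_2$ and $x'=Xz+e_3$. Then
\[
 \Delta=y^Te_1-e_2^Tu-e_1^TXu-\tfrac12\|e_1\|^2
 +\tfrac14\big(2e_2^Tz-2y^Te_3+2e_3^TXz+\|e_3\|^2+\lambda\|Ae_3\|^2\big).
\]
The norms of $y$ and $z$ are at most $C(\|u\|+\|w\|)$, and those of the $e_i$
are at most $C\varepsilon(\|u\|+\|w\|)$. Taking expectations gives
\eqref{complete}.
\end{proof}

The quantity $\tr R$ is a smoothed count of the singular values of $A$ below
$\lambda^{-1/2}$. Each dimension by which it falls short of $n$ contributes a
factor $2^{-1/2}$ to \eqref{sound}.

\subsection{The hard matrices}
Let $d\geq8$ and $0\leq\nu\leq d/4$ be integers. Denote by $\mathcal Q_\nu$ the
law of the orthogonal projector $Q$ onto a uniformly random subspace of
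$\RR^{2d}$ of dimension $d-\nu$. Let $\Pi$ project onto the first $d$
coordinates. We use the symmetric matrix $Q+\Pi-I$. Its nullity is almost surely
the index of the pair $(\Pi,Q)$ in the sense of Avron, Seiler and Simon
\cite{avron}, namely $\nu$. A small nullity is thus tied to the rank of a much
larger projector.

\begin{lemma}\label{lem:spec}
Let $Q\sim\mathcal Q_\nu$. Then $Q+\Pi-I$ has norm at most one and, almost
surely, nullity $\nu$. Moreover, for an absolute constant $c_1\in(0,1)$:
\begin{enumerate}
\item[\rm(i)] If $\nu\geq1$, then with probability at least $1/2$ all its
nonzero singular values are at least $\nu/(110d)$.
\item[\rm(ii)] If $1\leq k\leq d/4$, then except with probability $2e^{-500k^2}$
at most $k/2$ of its nonzero singular values are below $c_1/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $[U_1,U_2]$ be orthogonal with $Q=U_1U_1^T$, and split its rows into two
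halves to obtain blocks $U_{ij}$. Direct multiplication gives
\[
 (Q+\Pi-I)^2=Q\Pi Q+(I-Q)(I-\Pi)(I-Q).
\]
The squared singular values are therefore the eigenvalues of $U_{11}^TU_{11}$
and $U_{22}^TU_{22}$. We have $U_{22}U_{22}^T=I-U_{21}U_{21}^T$ and
$U_{21}^TU_{21}=I-U_{11}^TU_{11}$. Hence the singular values of $Q+\Pi-I$ are
the $d-\nu$ singular values of $U_{11}$, each taken twice, together with $\nu$
ones and $\nu$ zeros.

We may take $U_1=G(G^TG)^{-1/2}$ with $G\in\RR^{2d\times(d-\nu)}$ standard
Gaussian. Let $G_1$ be the upper half of $G$, and write $s_j$ for the $j$th
smallest singular value. Then $s_j(U_{11})\geq s_j(G_1)/\|G\|>0$ almost surely.

For (i), we use $\EE\|G\|\leq\sqrt{2d}+\sqrt d\leq2.5\sqrt d$ and
$\EE\|G_1^\dagger\|\leq e\sqrt d/\nu$ \cite[section~10 and Appendix~A]{halko}.
By Markov's inequality, with probability at least $1/2$ neither norm exceeds
four times its bound. In that event $s_1(U_{11})\geq\nu/(40ed)\geq\nu/(110d)$.

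For (ii), we use a theorem of Szarek \cite[Theorem~1.2]{szarek}: a standard
Gaussian matrix of order $m$ satisfies
$\Pr\{s_j\leq tj/\sqrt m\}\leq(Ct)^{j^2}$ for $t>0$ and $1\leq j\leq m/2$. Apply
it with $j=\lceil k/4\rceil$ to the first $d-\nu$ rows of $G_1$. For a small
enough absolute $t$, we obtain $s_j(G_1)\geq tk/(4\sqrt d)$ except with
probability $e^{-500k^2}$. By Gaussian concentration,
$\|G\|\leq2.5\sqrt d+32k$ except with probability $e^{-500k^2}$. Outside these
two events, $s_j(U_{11})\geq c_1/d$. Then at most $2(j-1)\leq k/2$ nonzero
singular values lie below $c_1/d$.
\end{proof}

The next lemma compares two ranks on events of very small probability. It uses
the conditioning method that Braverman et al.\ \cite{braverman} introduced for
Wishart matrices; see also \cite{chewi,derezinski}.

\begin{lemma}\label{lem:lr}
Let $1\leq k\leq\nu\leq d/4$ be integers. Suppose that a randomized algorithm
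makes at most $d/4$ adaptive products with $Q$. Let $\pi$ and $\pi'$ be its
acceptance probabilities under $\mathcal Q_\nu$ and $\mathcal Q_{\nu-k}$,
respectively. Then $\pi'\geq e^{-2k^2}\pi^2$.
\end{lemma}

\begin{proof}
Fix the random choices of the algorithm and let $Q\sim\mathcal Q_\nu$. We claim
that after $i$ products the transcript determines a $Q$-invariant subspace
$\mathcal K_i$ of dimension $2i$ and the restriction of $Q$ to it, which has
rank $i$. We claim further that, given the transcript, $Q$ restricts to a
uniformly random projector of rank $d-\nu-i$ on $\mathcal K_i^\perp$.

This is clear for $i=0$. Since $Q$ is known on $\mathcal K_i$, we may assume
that the next query is a unit vector $v\in\mathcal K_i^\perp$. The answer has
the form
\[
 Qv=t_iv+\sqrt{t_i(1-t_i)}\,v'.
\]
Here $t_i$ has the beta distribution with parameters $a=(d-\nu-i)/2$ and
$b=(d+\nu-i)/2$. Independently, $v'$ is a uniform unit vector orthogonal to
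$\mathcal K_i$ and $v$. Almost surely $\spans\{v,v'\}$ is invariant, and $Q$ has
rank one on it. Put $\mathcal K_{i+1}=\mathcal K_i\oplus\spans\{v,v'\}$. The
conditional law of $Q$ is invariant under all orthogonal maps of
$\mathcal K_{i+1}^\perp$, which proves the claim.

Under $\mathcal Q_{\nu-k}$ the same description holds with parameters $a+h$ and
$b-h$, where $h=k/2$. The conditional laws of the directions $v'$ are unchanged.
The likelihood ratio $\mathcal L$ of the transcript, including the random
choices of the algorithm, is therefore a product of ratios of beta densities at
the independent variables $t_i$. Under $\mathcal Q_{\nu-k}$, the second moment
of the $i$th factor is
\[
 \frac{\Gamma(a-h)\Gamma(a+h)}{\Gamma(a)^2}\cdot
 \frac{\Gamma(b-h)\Gamma(b+h)}{\Gamma(b)^2},
\]
where $\Gamma$ now denotes the gamma function. We have $b-h\geq a-h\geq d/8\geq1$,
and $(\log\Gamma)''(s)\leq2/s$ for $s\geq1$. This moment is thus at most
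$e^{32h^2/d}=e^{8k^2/d}$. There are at most $d/4$ factors, so
$\EE\mathcal L^2\leq e^{2k^2}$. The Cauchy--Schwarz inequality gives
$\pi^2\leq\pi'\,\EE\mathcal L^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We first prove \eqref{lower1}.

\emph{The instance.} Define $d$ and $A_0$ by
\[
 \begin{cases}
 d=\lfloor\min\{n\kappa/110,\,N/4\}\rfloor,\quad A_0=Q+\Pi-I,
 &\mbox{if }\kappa\geq660,\\
 d=\lfloor n/2\rfloor,\quad A_0=Q,&\mbox{if }\kappa<660.
 \end{cases}
\]
In both cases $\lfloor n/2\rfloor\leq d\leq N/4$ and
$d+1\geq c\min\{n\kappa,N\}$. If $d<8$, then \eqref{lower1} is trivial for small
$c$. So assume $d\geq8$, and put
\[
 \nu=\min\{n,\lfloor d/4\rfloor\},\qquad k=\min\{\nu,\lceil\sqrt S\,\rceil\}.
\]
Since $\lfloor d/4\rfloor\geq d/6$ and $n\leq3d$, we have $n\leq18\nu$.
Consequently,
\begin{equation}\label{Sk}
 S\leq324k^2,\qquad k\leq2\sqrt S .
\end{equation}
In the first case we also have $110d/\nu\leq\kappa$.

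Let $A=A_0\oplus0\oplus I$ be of order $N$, with the size of the zero block
chosen so that $A$ has nullity $n$ when $Q\sim\mathcal Q_\nu$. This is possible
because the nullity of $A_0$, which is $\nu$ or $d+\nu$, is at most $n$, and
$2d+n\leq N$. Append zero rows if $M>N$. A product with $A$ or $A^T$ costs one
product with $Q$. Set $\lambda=4N^3/c_1^2$. Then:
\begin{enumerate}
\item[(a)] If $Q\sim\mathcal Q_\nu$, then $A\in\mathcal A$ with probability at
least $1/2$.
\item[(b)] If $Q\sim\mathcal Q_{\nu-k}$, then except with probability
$2e^{-500k^2}$,
\[
 \tr(I+\lambda A^TA)^{-1}\leq(n-k)+\frac k2+\frac{N}{\lambda(c_1/d)^2}
 \leq n-\frac k4 .
\]
\end{enumerate}
For $A_0=Q+\Pi-I$ these follow from Lemma~\ref{lem:spec}. For $A_0=Q$ they are
immediate.

\emph{The verifier.} Given an $(S,q,1,\varepsilon)$-scheme, draw its seed and a
uniformly random string of $S$ bits. Together with $A$, these define maps $f$
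and $g$. A call that tries to exceed $q$ products is stopped and returns zero.
Compute $m=10^4k$ independent samples $\Delta_1,\dots,\Delta_m$ of \eqref{stat},
and accept if $\sum_i\Delta_i\leq m/100$. This uses at most $m(3q+1)$ products
with $Q$.

Let $Q\sim\mathcal Q_\nu$. By (a) and Definition~\ref{def}, with probability at
least $2^{-S}/4$ the matrix lies in $\mathcal A$, the seed is successful, and
the guessed string is the encoder's. In that event, \eqref{complete} and
$\varepsilon\leq cN^{-2}$ give $\EE|\Delta_i|\leq1/200$ for small enough $c$. By
Markov's inequality, the verifier then accepts with probability at least $1/2$.
Hence
\begin{equation}\label{yes}
 \pi\geq2^{-S-3}.
\end{equation}

Now let $Q\sim\mathcal Q_{\nu-k}$. Fix a matrix satisfying the bound in (b), any
seed and any string. By \eqref{sound} and Markov's inequality applied to
$\exp(-\sum_i\Delta_i)$, the verifier accepts with probability at most
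\[
 e^{m/100}\,2^{-km/8}\leq e^{-km/20}=e^{-500k^2}.
\]
Hence
\begin{equation}\label{no}
 \pi'\leq3e^{-500k^2}.
\end{equation}

Suppose that $m(3q+1)\leq d/4$. Then Lemma~\ref{lem:lr}, \eqref{yes} and
\eqref{Sk} give
\[
 \pi'\geq e^{-2k^2}2^{-2S-6}\geq e^{-460k^2},
\]
which contradicts \eqref{no}. Therefore $10^4k(3q+1)>d/4$, and \eqref{lower1}
follows from \eqref{Sk}.

\emph{Bases that are not orthonormal.} Consider an
$(S,q,\chi,\varepsilon)$-scheme with basis $X$. The map $g\circ f$ applies
$X^TX$ with relative error at most $3\varepsilon$, and the eigenvalues of $X^TX$
lie in $[\chi^{-2},1]$. Use Lemma~\ref{lem:cheb} with $\theta=c'/(\chi N^2)$ for
a small absolute constant $c'$, so that $p=\OO(\chi\log N)$. Composing the
result with $f$ or $g$ applies the orthonormal basis $X(X^TX)^{-1/2}$ or its
transpose. This takes $2p+1$ calls, and the relative error is at most
$C\chi(\theta+p^3\varepsilon)$.

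If $\varepsilon\leq c(\chi N)^{-4}$ and the constants $c'$ and then $c$ are
chosen small enough, the hypothesis of Lemma~\ref{lem:cheb} holds and this error
meets the requirement of \eqref{lower1}. Applying \eqref{lower1} with $(2p+1)q$
in place of $q$ proves \eqref{lower2}. \hfill$\square$

\section{Conclusions}\label{sec:5}
In the matrix-free model, applying a null space basis is harder than projecting
onto the null space. For $M\geq N$, $n\leq\min\{N/2,N/\kappa\}$,
$\chi\sqrt S\leq n$ and inverse polynomial accuracy, the extra cost is a factor
$n/(\chi\sqrt S)$ up to logarithms. An algorithm built from LSQR solves attains
it. The logarithmic factors in our analysis of that algorithm are large, and we
make no claim about its practical speed.

Three questions remain. When $n\kappa>N$, our bounds differ by a factor of up to
$n\kappa/N$. The lower bound does not determine the cost for storage between
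$n^2$ and $Nn$. Finally, the hard matrices are dense, so the lower bound does
not exclude faster methods that read the entries of a sparse $A$ while applying
the basis.

\end{document}
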